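# Whispering Encoders: How Fast a Private Link Closes the Gap between Distributed and Joint Gaussian Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoders of correlated Gaussian sources overhear each other's messages to a base station. We also let them exchange $C$ nats per sample that the base station does not receive, and ask how close the sum-rate comes to that of joint encoding under quadratic distortion. For two encoders we prove an explicit converse, valid for any number of rounds, which reduces to the Wagner surface at $C=0$. At high resolution it is asymptotically tight: the gap to joint encoding is multiplied by $e^{-2C}$, uniformly in $C$. For any number of encoders and any distortions, no finite $C$ closes a gap that is positive at $C=0$. If each encoder has one turn, such a gap has exact order $e^{-2C/\tau}$, where $\tau$ is the vertex cover number of a graph determined by the covariance and the distortions. For bipartite graphs the order is the same with unlimited rounds. For some other graphs a second pass strictly improves it.

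## I. Introduction

The cameras of a wireless cluster are usually much closer to one another than to the base station (BS). Chen, Barrenetxea and Vetterli [1] therefore assume that every message received by the BS is also overheard by the other cameras. They show that, for two Gaussian sources, a ping-pong scheme stays on the *Wagner surface*, the minimum sum-rate of separate encoders [2].

A link that is better than the uplink can carry more than the uplink traffic. A camera can lower its power so that only its neighbors understand it. We call such a message *quiet*, and a message that also reaches the BS *loud*. Unlimited quiet traffic turns the cluster into one joint encoder, whose rate can lie strictly below the Wagner surface. For finite alphabets a finite quiet rate is enough, since the sources can be exchanged. *How much quiet traffic do Gaussian encoders need to approach the joint rate, and when is it worth the energy?*

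For two unit-variance sources with correlation $\rho$, we prove that loud rate $R$ and quiet rate $C$ must satisfy
$$D_XD_Y\ \ge\ e^{-2R}\big(1-\rho^2+\rho^2e^{-2(R+C)}\big),\tag{1}$$
whatever the number of rounds. At high resolution, a three-stage scheme matches the resulting gap to joint encoding within a factor tending to one.

For many encoders we determine the decay exponent of the gap in two cases: one-pass codes for every nonsingular Gaussian source, and unrestricted codes when the associated graph is bipartite. At low distortion the second case includes Markov chains, trees and rectangular grids. For general graphs with unlimited rounds we determine the exponent only within a factor of two.

Sec. II recalls earlier results. Sec. III treats two encoders, and Sec. IV treats many. The Appendix proves an entropy inequality used in the converses.

## II. Related work

### A. Multiterminal source coding

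Kaspi and Berger [3] studied encoders joined by a one-way link. Bross and Laufer [4] evaluate their inner bound for Gaussian sources. In that bound the receiver eventually decodes the description sent over the link. The necessary condition in [4], which concerns transmission over a multiple-access channel, does not depend on the link capacity.

Cuff, Su and El Gamal [5] study a cascade in which the second encoder forwards one description and recompresses another. Our schemes apply this idea. The Gaussian outer bound evaluated in [5] is a cut-set bound, and such a bound shows no loss once the link rate is large enough.

Interaction heard by the decoder was studied for the CEO problem in [6], and private links between scalar quantizers in [7]. Chen, Etezadi and Khisti [8] use the graphical model of the source to decide when encoders with overlapping, exact observations attain the joint rate at high resolution. Here the observations must be shared at a finite rate.

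### B. Entropy inequalities

For separate encoders and $C=0$, inequality (1) is Courtade's form of the converse in [2]. He derives it from an inequality of Courtade and Jiao [9, Prop. 1], and the last step of our Theorem 1 follows his argument. We need an interactive version of that inequality as a tool, and include a proof. Its limit at vanishing communication rate appears in [10].

The proof uses Rioul's transport and rotation method [11]. We also use the fact that public discussion cannot increase mutual information [12], and the device of an auxiliary observation that makes two Gaussian variables conditionally independent [13], [2].

## III. Two encoders with quiet messages

### A. Setup and notations

We define the model for $L\ge2$ encoders. Logarithms are natural. Encoder $i$ observes $\mathbf X_i\in\mathbb R^n$. The $n$ letters of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_L)$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$. Put $J=\Sigma^{-1}$, and fix distortions $D_i>0$.

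A *code* is a finite sequence of messages. Each message has a prescribed sender, a prescribed finite alphabet, and a label, loud or quiet. It is a deterministic function of the sender's source and of all earlier messages. We write $T$ for the whole transcript and $M$ for its loud part. The BS estimates the sources from $M$. The loud and quiet rates are the sums of the corresponding log alphabet sizes, divided by $n$. A code is *one-pass* if the encoders take one turn each, in any fixed order. A turn may contain several messages.

Let $R(C)$ be the infimum of all $R$ such that, for every $\epsilon>0$, some code has loud rate at most $R+\epsilon$, quiet rate at most $C+\epsilon$, and mean squared errors at most $D_i+\epsilon$. In converse proofs we omit $\epsilon$, whose effect vanishes in the limit.

The joint rate-distortion function is
$$R_J=\frac12\log\frac{\det\Sigma}{\det K^*},$$
where $K^*$ is the unique maximizer of $\det K$ over the convex set
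$$\mathcal K=\{K:\ 0\preceq K\preceq\Sigma,\ K_{ii}\le D_i\text{ for all }i\}.$$
If $\operatorname{diag}(D_i)\preceq\Sigma$, then $K^*=\operatorname{diag}(D_i)$ by Hadamard's inequality. The *gap* is $\Delta(C)=R(C)-R_J$. For one-pass codes we denote it by $\Delta_1(C)$. Separate quantization shows that $\Delta_1(0)<\infty$.

In the rest of this section, except in Lemma 1, the sources are $X,Y$, with unit variances and correlation $0<\rho<1$. A negative correlation is handled by a sign change. Put
$$\beta=\frac{\rho}{1-\rho^2},\qquad b=\beta^2D_XD_Y,\qquad \eta=b+\frac{\min(D_X,D_Y)}{1-\rho^2},\qquad \omega=e^{-2C}.$$

### B. Coding procedure

We describe schemes by Gaussian test channels. The following standard argument turns them into codes.

**Lemma 1.** *Let $V_k=\ell_k+Z_k$ be finitely many scalar variables, each labelled loud or quiet. Here $\ell_k$ is linear in the source of encoder $i(k)$ and in $V_1,\dots,V_{k-1}$, and the noises $Z_k\sim\mathcal N(0,\sigma_k^2)$, $\sigma_k>0$, are independent of each other and of the sources. The errors of the best linear estimates from the loud variables are achievable, with the same schedule, when message $k$ has rate*
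$$\frac12\log\frac{\operatorname{Var}(V_k\mid\text{earlier loud variables})}{\sigma_k^2}\quad\text{if loud},$$
$$\max_{j\ne i(k)}\frac12\log\frac{\operatorname{Var}(V_k\mid X_j,V_1,\dots,V_{k-1})}{\sigma_k^2}\quad\text{if quiet}.$$
*The same holds when each encoder's source is a Gaussian vector.*

*Proof.* By [14], there are lattices in dimension $m$ whose Voronoi cell has covariance $\sigma_k^2I$ and log-volume $\frac m2\log(2\pi e\sigma_k^2)-o(m)$. Replace the addition of $Z_k$ by subtractively dithered quantization with such a lattice. With independent dithers, the errors are independent of each other and of the sources. All second moments are therefore unchanged.

Given its dither and a listener's side information $S$, the $k$th lattice point has entropy $h(\mathbf V_k|S)$ minus the log-volume. By the Gaussian maximum entropy bound, this is at most $m$ times the stated rate, plus $o(m)$.

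Repeat the construction independently and send the lattice points by Slepian–Wolf coding. With probability tending to one, all listeners decode correctly and the empirical distortions are close to their means. Fix dithers for which this remains true. Finally, project the estimate of $\mathbf X_i$ onto the ball of radius $\sqrt{2n\Sigma_{ii}}$. The exceptional event then contributes $o(1)$ to the distortion. ∎

For the three-stage scheme, assume
$$\operatorname{diag}(D_X,D_Y)\preceq\Sigma,\qquad b+\eta<1,\tag{2}$$
and, by symmetry, $D_Y\le D_X$. Define $r\in(0,1)$ by
$$\frac r{1-r^2}=\omega\sqrt b.\tag{3}$$
The target error covariance has variances $D_X,D_Y$ and correlation $r$. Its inverse $P$ has entries
$$P_{11}=\frac1{D_X(1-r^2)},\qquad P_{22}=\frac1{D_Y(1-r^2)},\qquad P_{12}=-\beta\omega.$$
Write $j_0=J_{11}=J_{22}=1/(1-\rho^2)$, and set
$$\kappa=\beta(1-\omega),\qquad\lambda=P_{22}-j_0,\qquad a=P_{11}-j_0-\kappa^2/\lambda.$$
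By (2), the numbers $1/D_X-j_0$ and $1/D_Y-j_0$ are positive and have product at least $\beta^2$. Hence $\lambda>0$ and $a\ge0$.

*1) First stage.* The encoder of $X$ sends the loud description $V_1=\sqrt a\,X+Z_1$, with $\operatorname{Var}Z_1=1$.

*2) Second stage.* The same encoder sends the quiet description $V_2=X+Z_2$, with $\operatorname{Var}Z_2=1/w$ and $w=(j_0+a)(e^{2C}-1)$. Since $\operatorname{Var}(X|Y,V_1)=1/(j_0+a)$, its rate is $C$.

*3) Third stage.* The encoder of $Y$ sends the loud description
$$V_3=Y+\frac\kappa\lambda V_2+Z_3,\qquad \operatorname{Var}Z_3=\frac{1-v}\lambda,\qquad v=\frac{\kappa^2}{\lambda w}.$$
If $C=0$, we omit $V_2$ and put $v=0$. We have
$$\lambda(j_0+a)=\lambda P_{11}-\kappa^2\ge\frac{1/D_Y-j_0}{D_X}-\beta^2=\frac{1-\eta}{D_XD_Y},$$
and therefore
$$v\le\frac{b\,\omega(1-\omega)}{1-\eta}<1.\tag{4}$$

*4) Performance.* The BS sees $\sqrt aX$ in noise of variance $1$, and $Y+(\kappa/\lambda)X$ in independent noise of variance $1/\lambda$. Its posterior precision is
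$$J+\begin{pmatrix}a+\kappa^2/\lambda&\kappa\\ \kappa&\lambda\end{pmatrix}=P,$$
so the distortions are met. The loud rate is
$$I(X,Y;V_1,V_3)-\tfrac12\log(1-v)=R_J-\tfrac12\log\big((1-r^2)(1-v)\big).\tag{5}$$

### C. Optimality

The converse compares the BS with an observer of the whole transcript. At low distortion, joint encoding leaves the sources essentially independent given $M$. Revealing the quiet messages can only decrease their dependence. However, a transcript of finite rate cannot remove that dependence.

**Lemma 2.** *Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent Gaussian pairs with arbitrary means and a common nonsingular covariance of correlation $\rho$. Let $T$ be a finite-valued function of $(\mathbf X,\mathbf Y)$ whose level sets are product sets $\mathcal A\times\mathcal B$. Let $M$ be a function of $T$, and put $nt=H(T|\mathbf X)+H(T|\mathbf Y)$. Then*
$$I(\mathbf X;\mathbf Y|M)\ \ge\ I(\mathbf X;\mathbf Y|T)\ \ge\ -\frac n2\log\big(1-\rho^2e^{-2t}\big).$$

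The proof is in the Appendix. The transcript of a code has product level sets: once all messages are specified, each message constrains only its sender's source.

**Theorem 1.** *Every two-encoder code satisfies (1). Consequently, for all $D_X,D_Y>0$ and $C\ge0$,*
$$R(C)\ \ge\ \frac12\log\frac{(1-\rho^2)\big(1+\sqrt{1+4b\,e^{-2C}}\big)}{2D_XD_Y}.\tag{6}$$

*Proof.* Let $I_0=-\frac12\log(1-\rho^2)$ and $\iota=I(\mathbf X;\mathbf Y|T)/n$. Since $T$ is a function of the sources,
$$n(I_0-\iota)=H(T)-H(T|\mathbf X)-H(T|\mathbf Y).$$
Thus $t\le R+C-I_0+\iota$. Lemma 2 gives $1-e^{-2\iota}\ge\rho^2e^{-2t}$, and hence
$$e^{2\iota}\ge1+\frac{\rho^2}{1-\rho^2}e^{-2(R+C)}.\tag{7}$$
The scalar rate-distortion bound and the first inequality of Lemma 2 give
$$\frac n2\log\frac1{D_XD_Y}\le I(\mathbf X;M)+I(\mathbf Y;M)=H(M)+nI_0-I(\mathbf X;\mathbf Y|M)\le n(R+I_0-\iota).$$
Together with (7), this is (1). With $z=e^{2R}D_XD_Y/(1-\rho^2)$, inequality (1) reads $z\ge1+b\omega/z$. Solving for $z$ gives (6). ∎

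**Theorem 2.** *Under (2), for every $C\ge0$,*
$$\frac12\log\frac{1+\sqrt{1+4b\,e^{-2C}}}2\ \le\ \Delta(C)\ \le\ \Delta_1(C)\ \le\ -\frac12\log\Big(1-\frac{b\,e^{-2C}}{1-\eta}\Big).$$
*In particular, as $\eta\to0$ subject to (2), and uniformly in $C$,*
$$\Delta(C)=\frac{\rho^2D_XD_Y}{2(1-\rho^2)^2}\,e^{-2C}\,\big(1+O(\eta)\big).\tag{8}$$

*Proof.* Under (2), $R_J=\frac12\log\frac{1-\rho^2}{D_XD_Y}$, so the lower bound is (6). By (3), $r^2\le b\omega^2$. With (4), this gives
$$(1-r^2)(1-v)\ge1-r^2-v\ge1-\frac{b\omega}{1-\eta}.$$
The upper bound follows from (5). Expanding both bounds and using $b\le\eta$ gives (8). ∎

At high resolution, each quiet bit per sample thus removes three quarters of the remaining gap, and further rounds do not improve the leading term.

### D. Additional theoretical properties

*1) The feasible region.* The interior of the ping-pong feasible region of [1] is
$$D_X<1-\rho^2+\rho^2D_Y,\qquad D_Y<1-\rho^2+\rho^2D_X.\tag{9}$$
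We check that, in this region, $R(0)$ is the Wagner surface and $\Delta(0)>0$.

Take $r$ and $P$ from (3) with $\omega=1$. Put $x=j_0/P_{11}$ and $y=j_0/P_{22}$. Then $r^2=\rho^2xy$, and
$$D_X-\rho^2D_Y-(1-\rho^2)=\frac{(1-\rho^2)(x-1)(1+\rho^2y)}{1-r^2}.$$
Together with the symmetric identity, this shows that (9) means $x,y<1$. Thus $P-J$ is diagonal and positive definite. One loud description from each encoder attains error covariance $P^{-1}$, at a rate equal to the right side of (6) with $C=0$. This is the ping-pong scheme.

Since $P^{-1}\prec\Sigma$, slightly decreasing its correlation $r$ keeps it in $\mathcal K$ and increases its determinant. Hence $\Delta(0)>0$.

*2) Energy saving.* In [1], a stage of rate $R$ costs $(e^{2R}-1)N_0/2$ per sample. Splitting it into many stages lowers the cost to $N_0R$. Suppose that the links between encoders have $\gamma$ times the power gain of the uplink. If each message is separately channel coded, the least energy per sample is
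$$\mathcal E(\gamma)=N_0\inf_{C\ge0}\{R(C)+C/\gamma\}.\tag{10}$$

**Corollary 1.** *Let $q=\sqrt{1+4b}$. Under (9), the ping-pong scheme attains (10) whenever $\gamma\le q(q+1)/(2b)$. Conversely, fix $\epsilon>0$. Under (2), with $\eta$ small enough, $C=0$ is suboptimal whenever $\gamma\ge(1+\epsilon)/b$.*

*Proof.* The derivative in $C$ of the right side of (6) is $-(q_C-1)/(2q_C)$, where $q_C=\sqrt{1+4be^{-2C}}$. Its magnitude is at most $(q-1)/(2q)=2b/(q(q+1))$. Since (6) is tight at $C=0$, the first claim follows.

For the second, fix $C>0$ with $1-e^{-2C}>2C/(1+\epsilon)$. By (8), $\Delta(C)+C/\gamma<\Delta(0)$ for small $\eta$. ∎

The two thresholds agree asymptotically at high resolution. For the example $\rho=0.6$, $D_X=D_Y=0.5$ of [1], quiet messages save nothing in (10) as long as $\gamma\le7.3$.

## IV. Extension to the case of many encoders

### A. The cooperation graph

Let $\Lambda=(K^*)^{-1}-J\succeq0$. This is the precision that an optimal joint encoder adds to the prior. Define a graph $G$ on the encoders by joining $i\ne j$ when $\Lambda_{ij}\ne0$. If $\operatorname{diag}(D_i)\preceq\Sigma$, then $\Lambda_{ij}=-J_{ij}$, and $G$ is the graphical model of the source.

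Let $\tau$ be the least size of a vertex cover of $G$. Let $\tau^*$ be the fractional cover number, the minimum of $\sum x_i$ over $x\ge0$ with $x_i+x_j\ge1$ on every edge. It is classical that $\tau/2\le\tau^*\le\tau$. By König's theorem, both numbers equal the size of a maximum matching when $G$ is bipartite.

### B. Coding procedure

**Lemma 3.** *Let $F$ be a vertex cover of $G$. For all large $u$, there is a one-pass scheme that meets the distortions with loud rate $R_J+O(e^{-2u})$. Each member of $F$ uses quiet rate at most $u$, and the other encoders use none.*

*Proof.* Define $s$ by $u=\frac12\log(1+\|\Sigma\|/s)$, and take $u$ large enough that $s\|\Lambda\|<1$. Each $i\in F$ quietly sends $\tilde X_i=X_i+N_i$, with $\operatorname{Var}N_i=s$. By Lemma 1, this costs at most $u$. For $h\notin F$, put $\tilde X_h=X_h$.

For each $h\notin F$ with $\Lambda_{hh}>0$, form the row vector $\Lambda_{h\cdot}/\sqrt{\Lambda_{hh}}$. It is supported on $F\cup\{h\}$. The block of $\Lambda$ outside $F$ is diagonal, so subtracting the outer products of these rows from $\Lambda$ leaves a Schur complement. This is positive semidefinite and supported on $F$. Factoring it gives at most $|F|$ further rows. Altogether we obtain a matrix $B$ with at most $L$ rows and $B^{\mathsf T}B=\Lambda$.

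Every entry of $B\tilde X$ can be computed by a single encoder. The encoders outside $F$ now take their turns, and the last encoder also handles the rows supported on $F$. They loudly send
$$V=B\tilde X+Z,\qquad \operatorname{Cov}Z=(1-s\|\Lambda\|)I.$$
The total noise $V-BX$ has covariance $\Gamma\preceq I$. The error covariance is therefore $(J+B^{\mathsf T}\Gamma^{-1}B)^{-1}\preceq K^*$. By Lemma 1, the loud rate is at most
$$\frac12\log\det(B\Sigma B^{\mathsf T}+I)-\frac L2\log(1-s\|\Lambda\|)=R_J+O(s).\qquad∎$$

If $G$ has no edges, the same construction with $F=\emptyset$ and $s=0$ gives $\Delta_1(0)=0$.

### C. The decay exponent

**Theorem 3.** *Suppose that $G$ has an edge. There are constants $c_1,c_2>0$, depending only on $\Sigma$ and the distortions, such that for all $C\ge0$,*
$$c_1e^{-2C/\tau}\le\Delta_1(C)\le c_2e^{-2C/\tau},\qquad c_1e^{-2C/\tau^*}\le\Delta(C)\le c_2e^{-2C/\tau}.$$
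*In particular, $\Delta(C)=\Theta(e^{-2C/\tau})$ whenever $\tau^*=\tau$, and hence for every bipartite $G$.*

*Proof.* For large $C$, the upper bounds follow from Lemma 3 with $u=C/\tau$. For bounded $C$, they follow from $\Delta_1(0)<\infty$. For the lower bounds, fix a code with rates $(R,C)$. Let $t_i$ be the total rate, loud and quiet, of encoder $i$, so that $\sum t_i=R+C$.

*Step 1: the gap bounds a divergence.* Let $P_m$ be the law of $\mathbf X$ given $M=m$. Let $Q_m$ be the Gaussian law with the same mean and with independent letters of covariance $K^*$. Let $K$ be the error covariance of $\mathbb E[\mathbf X|M]$, averaged over the letters. Then $K\in\mathcal K$, and first-order optimality of $K^*$ gives $\operatorname{tr}((K^*)^{-1}K)\le L$. Hence
$$\begin{aligned}\mathbb E\,D(P_M\|Q_M)&=-h(\mathbf X|M)+\frac n2\log\det(2\pi K^*)+\frac n2\operatorname{tr}\big((K^*)^{-1}K\big)\\&\le H(M)-nR_J\ \le\ n(R-R_J).\end{aligned}\tag{11}$$

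*Step 2: isolating an edge.* Fix an edge $ij$. Choose real $\alpha,\alpha'$ with $\alpha\alpha'=-((K^*)^{-1})_{ij}$. Let
$$\mathbf W=\alpha\mathbf X_i+\alpha'\mathbf X_j+\mathbf Z,\qquad S=\big(\mathbf W,(\mathbf X_k)_{k\ne i,j}\big),$$
where $\mathbf Z$ is an independent standard Gaussian vector. Conditioning on $S$ takes the $\{i,j\}$ block of a precision matrix and adds $(\alpha,\alpha')^{\mathsf T}(\alpha,\alpha')$.

Under $Q_m$, the resulting off-diagonal entry is zero, so $\mathbf X_i$ and $\mathbf X_j$ are independent given $S$. Under the source law it is $-\Lambda_{ij}$, so given $S$ they are independent Gaussian pairs with a fixed correlation $\rho_{ij}\ne0$.

Adjoining $\mathbf W$ through the same channel does not change $D(P_m\|Q_m)$. The divergence of a joint law from any product law is at least its mutual information. The chain rule and (11) thus give
$$n(R-R_J)\ge I(\mathbf X_i;\mathbf X_j|S,M).\tag{12}$$

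Now let $T'$ be a part of the transcript that contains $M$ and has product level sets in $(\mathbf X_i,\mathbf X_j)$ for each fixed $S$. Apply Lemma 2 conditionally on $S$. Using $-\log(1-x)\ge x$ and Jensen's inequality, we obtain
$$R-R_J\ \ge\ c\,\exp\Big(-\frac2n\big[H(T'|\mathbf X_j,S)+H(T'|\mathbf X_i,S)\big]\Big),\tag{13}$$
where $c>0$ is the minimum of $\rho_{ij}^2/2$ over the edges.

*Step 3: unlimited rounds.* Take $T'=T$. Given $(\mathbf X_j,S)$, every source except $\mathbf X_i$ is known, so $T$ is determined by the messages of encoder $i$. The same holds with $i$ and $j$ exchanged. Hence
$$R-R_J\ge c\,e^{-2(t_i+t_j)}\qquad\text{for every edge }ij.\tag{14}$$
Let $u$ be the least value of $t_i+t_j$ on an edge. If $u>0$, then $(t_i/u)$ is a fractional cover. In either case $u\le(R+C)/\tau^*$, and so $R-R_J\ge ce^{-2(R+C)/\tau^*}$.

*Step 4: one pass.* The encoders that have a later neighbor form a vertex cover. One of them, say $i$, therefore has $t_i\le(R+C)/\tau$. Let $j$ be a later neighbor of $i$. Let $T_{\le i}$ be all messages up to the end of the turn of $i$, and take $T'=(T_{\le i},M)$.

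For fixed $S$, the variable $T_{\le i}$ is a function of $\mathbf X_i$, and $M$ is a function of $(T_{\le i},\mathbf X_j)$. Thus $T'$ has product level sets. Messages sent before the turn of $i$ are determined by $S$, so
$$H(T'|\mathbf X_j,S)\le nt_i,\qquad H(T'|\mathbf X_i,S)\le nR.$$
The quiet rate of $j$ has dropped out. By (13), $R-R_J\ge ce^{-2R-2(R+C)/\tau}$.

In Steps 3 and 4, the optimal $R$ is at most $R_J+\Delta_1(0)$. The factors involving $R$ can therefore be absorbed into $c_1$. ∎

Thus the gap is either zero at $C=0$ or positive for every finite $C$. For two encoders, Sec. III-D shows that the second case holds throughout (9). Hence $\Delta(C)=\Theta(e^{-2C})$ in the whole interior of the ping-pong feasible region, including high distortions.

### D. Additional theoretical properties

*1) Rate allocation.* The proof also determines how the quiet rate should be divided among the encoders.

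**Corollary 2.** *Let $G$ be bipartite with at least one edge, and limit encoder $i$ to quiet rate $C_i$. With unlimited rounds the gap is $\Theta(e^{-2u})$, where $u=\min_{ij\in G}(C_i+C_j)$. The constants do not depend on the $C_i$.*

*Proof.* The lower bound follows from (14), since $t_i+t_j\le R+C_i+C_j$. For the upper bound we may assume that $u$ is large. Put $x_i=\min(1,C_i/u)$, so that $x_i+x_j\ge1$ on every edge.

For $\theta\in[0,1]$, let $F_\theta$ contain the left vertices with $\theta\le x_i$ and the right vertices with $\theta>1-x_j$. Each $F_\theta$ is a vertex cover. Time-share Lemma 3 over these finitely many covers, with $\theta$ uniform. Encoder $i$ then uses quiet rate at most $x_iu\le C_i$. ∎

*2) Energy.* Suppose that $G$ has an edge and $\tau^*=\tau$. Inserting Theorem 3 into (10) and minimizing over $C$ gives
$$\frac{\mathcal E(\gamma)}{N_0}=R_J+\frac{\tau\log\gamma}{2\gamma}+O(1/\gamma)\qquad(\gamma\to\infty).$$

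*3) The benefit of a second pass.* The exponent $2/\tau$ does not hold for all graphs once encoders may speak twice.

**Proposition 1.** *There are $18$ Gaussian sources and distortions for which $\Delta_1(C)=\Omega(e^{-2C/14})$, while two passes achieve a gap $O(e^{-2C/13.5})$.*

*Proof.* The Kochen–Specker configuration of [15] consists of unit vectors $v_1,\dots,v_{18}\in\mathbb R^4$ arranged in nine orthonormal bases, with each vector in exactly two of them. Join two vectors when they share one of these bases. An independent set meets each basis at most once, so it has at most four elements. Hence $\tau\ge14$.

Let $A$ be the adjacency matrix, and take $J=I+A/10$ and $D_i=1/2$. All degrees are at most six, so $J\succ0$ and $\operatorname{diag}(D_i)\preceq\Sigma$. Thus $G$ is the graph just described, and Theorem 3 gives the one-pass bound.

Now group the letters in fours. Encoder $i$ writes its four letters in an orthonormal basis beginning with $v_i$. In these coordinates, the entry of $\Lambda\otimes I_4$ between the first coordinates of encoders $i\ne j$ is
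$$\Lambda_{ij}\langle v_i,v_j\rangle=0.$$
The other $54$ coordinates therefore form a vertex cover for the $72$ scalar components.

Apply the construction of Lemma 3 to these components, with all quiet messages in the first pass and all loud messages in the second. The gap is $O(e^{-2u})$, and the quiet rate per letter is at most $54u/4=13.5u$. ∎

## V. Conclusions

Quiet messages take Gaussian encoders below the Wagner surface, but no finite amount of them removes a positive gap to joint encoding. For two encoders at high resolution, we found the leading term of the gap at every quiet rate, and the link gain at which quiet messages begin to save energy under separate channel coding. For many encoders, the vertex cover number gives the decay exponent for one-pass codes, and for all codes when the graph is bipartite.

Two questions remain open. The first is the exact value of $R(C)$ for two encoders at fixed distortions. The second is the exponent for general graphs with unlimited rounds. For a triangle, Theorem 3 places the gap between constant multiples of $e^{-4C/3}$ and $e^{-C}$.

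## Appendix: Proof of Lemma 2

*1) The first inequality.* Let $\nu$ be the law of $(\mathbf X,\mathbf Y)$ given $M=m$, and let $\mu$ be the product of its marginals. By the chain rule,
$$D(\nu\|\mu)\ge\sum_\theta\nu(T=\theta)\,D\big(\nu(\cdot|T=\theta)\,\big\|\,\mu(\cdot|T=\theta)\big).$$
A product measure conditioned on a product set is again a product measure. Each divergence on the right is therefore at least $I(\mathbf X;\mathbf Y|T=\theta)$. Averaging over $m$ proves the first inequality.

For the second, we may assume zero means, unit variances and $\rho>0$. Let $p$ be the density of one pair, and put $\beta=\rho/(1-\rho^2)$. Write $N(\cdot)=e^{2h(\cdot)}/(2\pi e)$, also for conditional entropies.

*2) A scalar inequality.* Let $(X,Y)$ have density proportional to $f(x)g(y)p(x,y)$, with $f,g$ bounded, measurable and nonnegative. We claim that
$$e^{-2I(X;Y)}+\beta^2N(X|Y)N(Y|X)\le1.\tag{15}$$

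It suffices to treat smooth $f,g$ bounded away from zero. Indeed, mollify them and add a constant tending to zero. The joint and marginal densities converge almost everywhere and stay below fixed multiples of Gaussian densities. Their entropies then converge by dominated convergence.

Let $\phi,\Phi$ be the standard normal density and distribution function. Let $q(x|y)$ and $F(x|y)$ be the conditional density and distribution function of $X$. With independent standard normals $Z_1,Z_2$, write
$$Y=\chi(Z_2),\qquad X=\Psi(Z_1,Y),$$
where $\chi$ is increasing and $F(\Psi(z,y)|y)=\Phi(z)$. A change of variables gives
$$\mathbb E\log\Psi_z=\tfrac12\log N(X|Y),\qquad \mathbb E\log\chi'=\tfrac12\log N(Y).\tag{16}$$

Apart from normalization, $q(x|y)$ depends on $y$ through $e^{\beta xy}$. Hence $\partial_yF(x|y)=-\beta\operatorname{Cov}(\mathbf 1\{X>x\},X\mid Y=y)$. Implicit differentiation and Hoeffding's covariance identity give
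$$\Psi_y(z,y)=\beta\,\Psi_z(z,y)\int\frac{k(z,z')}{\phi(z)}\,\Psi_z(z',y)\,dz',$$
where $k(z,z')=\Phi(\min(z,z'))-\Phi(z)\Phi(z')$. This kernel is nonnegative and symmetric, and
$$\int k(z,z')\,dz'=\operatorname{Cov}(\mathbf 1\{Z_1>z\},Z_1)=\phi(z).$$
It is therefore a probability density with standard normal marginals. Jensen's inequality and (16) yield
$$\mathbb E\log\Psi_y\ge\log\beta+2\,\mathbb E\log\Psi_z=\log\big(\beta N(X|Y)\big).\tag{17}$$

For $0<\theta<\pi/2$, write $Z_1=U\cos\theta-U'\sin\theta$ and $Z_2=U\sin\theta+U'\cos\theta$, with $U,U'$ independent standard normals. For fixed $U'$, the variable $X$ increases with $U$, with derivative
$$\dot X=\Psi_z\cos\theta+\Psi_y\chi'\sin\theta.$$
If $q_X$ is the density of $X$, a change of variables gives $\mathbb E[q_X(X)\dot X/\phi(U)]\le1$. By Jensen's inequality, $\mathbb E\log\dot X\le\frac12\log N(X)$.

The function $(s,s')\mapsto\log(e^s+e^{s'})$ is convex and increasing. Thus (16) and (17) imply
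$$\sqrt{N(X)}\ge\sqrt{N(X|Y)}\cos\theta+\beta N(X|Y)\sqrt{N(Y)}\sin\theta.$$
Maximizing over $\theta$ gives
$$N(X)\ge N(X|Y)+\beta^2N(X|Y)^2N(Y).$$
Divide by $N(X)$ and use $N(X|Y)N(Y)=N(Y|X)N(X)$. This proves (15).

*3) Blocks.* Inequality (15) says that $I(X;Y)\ge\psi\big(h(X|Y)+h(Y|X)\big)$, where
$$\psi(s)=-\frac12\log\Big(1-\frac{\beta^2e^{2s}}{(2\pi e)^2}\Big)$$
is convex and increasing on its domain.

Let subscripts now denote letters, and put $U_k=(T,X_1^{k-1},Y_{k+1}^n)$. Given $(X_1^k,Y_k^n)$, the remaining vectors $X_{k+1}^n$ and $Y_1^{k-1}$ are independent, and their laws do not depend on $(X_k,Y_k)$. On a level set $\mathcal A\times\mathcal B$ of $T$, the density of $(X_k,Y_k)$ given $U_k$ is therefore proportional to $f(x)g(y)p(x,y)$. Here $f$ and $g$ are the conditional probabilities of $\mathbf X\in\mathcal A$ and $\mathbf Y\in\mathcal B$, so they are bounded and (15) applies.

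The chain rule gives
$$I(\mathbf X;\mathbf Y|T)\ge\sum_kI(X_k;Y_k|U_k),$$
$$\begin{aligned}\sum_k\big[h(X_k|Y_k,U_k)+h(Y_k|X_k,U_k)\big]&\ge h(\mathbf X|\mathbf Y,T)+h(\mathbf Y|\mathbf X,T)\\&=n\log\big(2\pi e(1-\rho^2)\big)-nt.\end{aligned}$$
By Jensen's inequality,
$$I(\mathbf X;\mathbf Y|T)\ge n\,\psi\big(\log(2\pi e(1-\rho^2))-t\big)=-\frac n2\log\big(1-\rho^2e^{-2t}\big).\qquad∎$$

## References

[1] Z. Chen, G. Barrenetxea and M. Vetterli, "Distributed successive approximation coding using broadcast advantage: The two-encoder case," arXiv:1010.3519, 2010.

[2] A. B. Wagner, S. Tavildar and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] A. H. Kaspi and T. Berger, "Rate-distortion for correlated sources with partially separated encoders," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] S. I. Bross and Y. Laufer, "Sending a bivariate Gaussian source over a Gaussian MAC with unidirectional conferencing encoders," arXiv:1512.08540, 2015.

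[5] P. Cuff, H.-I. Su and A. El Gamal, "Cascade multiterminal source coding," arXiv:0905.1883, 2009.

[6] V. Prabhakaran, K. Ramchandran and D. Tse, "On the role of interaction between sensors in the CEO problem," *Proc. Allerton Conf.*, 2004.

[7] J. Z. Sun and V. K. Goyal, "Distributed quantization networks," arXiv:1210.8400, 2012.

[8] J. Chen, F. Etezadi and A. Khisti, "Generalized Gaussian multiterminal source coding and probabilistic graphical models," *Proc. IEEE ISIT*, 2017.

[9] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033, 2016.

[10] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899, 2016.

[11] O. Rioul, "Optimal transportation to the entropy-power inequality," arXiv:1701.08534, 2017.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

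[13] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[14] R. Zamir and M. Feder, "On lattice quantization noise," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[15] A. Cabello, J. M. Estebaranz and G. García-Alcaine, "Bell–Kochen–Specker theorem: A proof with 18 vectors," *Phys. Lett. A*, vol. 212, 1996.
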